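\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\trans}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\dnorm}[1]{\|#1\|_{\diamond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Trim}{\mathsf{Trim}}
\newcommand{\Refresh}{\mathsf{Refresh}}
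\newcommand{\Pursuit}{\mathsf{Pursuit}}

\title{Online Matrix Completion at the Minimax Rate via\\
Stochastic Gradient Descent and Budgeted Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix completion, random entries of an unknown low rank matrix $M$ arrive in a stream, and an estimate has to be kept current at a small cost per entry. For a $\mu$-incoherent matrix of dimension $d$, rank $k$ and condition number $\kappa$, Jin, Kakade and Netrapalli showed that a warm start followed by stochastic gradient descent (SGD) reaches accuracy $\epsilon$ after $O(\mu dk\kappa^4(k+\log\frac1\epsilon)\log d)$ observations. Later methods improve the dependence on $\kappa$ and $k$, but still spend order $\mu dk\log d$ new observations each time they halve the error.

We give an online algorithm that needs only $O(\mu dk\log\frac1\epsilon)$ observations, with no warm start, no dependence on $\kappa$ and no factor $\log d$. It spends $O(k\log^5 d)$ time on each observation. After $t$ observations its mean squared error is at most $Ce^{-ct/(\mu dk)}\fnorm{M}^2$, which is minimax optimal for every $t$ up to the constants $c$ and $C$. An arbitrary fixed perturbation $N$ of the entries adds only $C\fnorm{N}^2$. The proof measures sampling error in a norm that concentrates without logarithmic loss, and uses a greedy spectral procedure that is stable in this norm.
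\end{abstract}

\section{Introduction}
Matrix completion asks for a low rank matrix to be reconstructed from a small random sample of its entries. The standard example is a recommender system, in which rows are users, columns are items, and only a few ratings are known. Cand\`es and Recht~\cite{CR} showed that the problem is tractable when the singular vectors are incoherent. For a $d\times d$ matrix of rank $k$ and incoherence $\mu$, order $\mu dk\log d$ entries are necessary for exact recovery~\cite{CT}, and it was recently proved that nuclear norm minimization succeeds with that many~\cite{Hariri,Yan}.

These results concern the offline problem, where the whole sample is available at once. Ratings, however, arrive over time. An online algorithm has to absorb each entry quickly and be ready to predict at every moment. Jin, Kakade and Netrapalli~\cite{JKN} gave the first efficient online algorithm with a guarantee. They compute a warm start from $O(\mu dk^2\kappa^2\log d)$ entries, where $\kappa$ is the condition number, and then run SGD on
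\[
\min_{U,V}\ \fnorm{M-UV\trans}^2,\qquad U\in\R^{d_1\times k},\ V\in\R^{d_2\times k}.
\]
Each step takes time $O(k^3)$, and their bound on the error halves every $O(\mu dk\kappa^4\log d)$ steps.

Parts of this cost are now known to be avoidable. Preconditioning removes $\kappa$ from the rate in a small neighborhood of a positive semidefinite solution~\cite{ZCZ}. A multiscale spectral method removes the extra factor $k\kappa^2$ from the warm start, at the price of a further logarithm~\cite{CLY}. Both use order $\mu dk\log d$ new observations per halving. Thus reaching error $1/\mathrm{poly}(d)$ from a stream costs order $\mu dk\log^2d$ observations in these analyses, which is a factor $\log d$ more than the offline optimum. We close this gap.

\subsection{Our Contributions}
We determine the optimal rate of online matrix completion and attain it with fast updates.
\begin{itemize}
\item Our algorithm starts from the zero matrix and spends $O(k\log^5d)$ time per observation. When it observes entries of $M+N$, its estimate $M_t$ satisfies
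\[
\E\fnorm{M_t-M}^2\le C\exp\Big(-\frac{ct}{\mu dk}\Big)\fnorm{M}^2+C\fnorm{N}^2
\]
for every $t$ (Theorem~\ref{thm:main}). Nothing is assumed about the singular values of $M$ or the structure of $N$. No algorithm, online or offline, can improve the exponent by more than a constant factor (Proposition~\ref{prop:lower}).
\item Without noise, after $O(\mu dk\log(d\kappa))$ observations one can switch to a lighter version with $O(k)$ time per observation and $O(dk)$ memory (Theorem~\ref{thm:warm}). This improves the main theorem of~\cite{JKN} in the size of the initial sample, the rate, the update time and the failure probability.
\item Offline, we obtain exact recovery from $O(\mu dk\log(d\kappa))$ entries in time nearly linear in $d$ (Corollary~\ref{cor:offline}). The recent bound of~\cite{CLY} is $O(\mu dk\log d\,\log(2\mu k\kappa))$.
\end{itemize}
Our algorithm is not the plain SGD iteration of~\cite{JKN}. It takes an SGD step on every observation, and it also periodically replaces the subspaces in which these steps move. The time bounds above are worst case and include that work. The absolute constants in our proofs are very large, and we make no claim about practical performance.

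\subsection{Related Work}\label{sec:related}
Table~\ref{tab:comp} lists the results closest to ours.

\textbf{Online matrix completion}: Zhang, Chiu and Zhang~\cite{ZCZ} analyze preconditioned SGD for positive semidefinite matrices. Their steps cost $O(k^2)$, and their fast rate requires an initial error of order $(\mu k/d)\sigma_k(M)$. De Sa, Olukotun and R\'e~\cite{DOR} prove convergence from a random start, with sample size polynomial in $1/\epsilon$.

\textbf{Offline matrix completion}: Stagewise methods~\cite{HW,JN} avoid polynomial dependence on $\kappa$ but need high powers of $k$. Cai, Lu and You~\cite{CLY} obtain linear dependence on $\mu k$. Their initialization uses a fresh batch of order $\mu dk\log d$ entries at each scale, so it could be fed from a stream, and we regard it as the strongest earlier baseline. Its running time has fewer factors of $\log d$ than ours. Gamarnik, Li and Zhang~\cite{GLZ} avoid $\log d$ when $k$ and $\kappa$ are bounded, using $O(d\log^2\frac1\epsilon)$ entries placed on random regular graphs. Kelner, Li, Liu, Sidford and Tian~\cite{KLLST} allow arbitrary noise and achieve error $k^{1.5+o(1)}\fnorm{N}$. They point out that no information-theoretic obstacle to error $O(\fnorm{N})$ is known. Theorem~\ref{thm:main} achieves that error.

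\textbf{Origins of the techniques}: Gradient steps in a tangent space are standard in Riemannian methods~\cite{WCCL}. Rows are trimmed or clipped in~\cite{KMO,HW,TMC}, and~\cite{KLLST} discards heavy rows and columns to make progress in Frobenius norm. Pairing a routine that captures signal with an approximate projection follows the head and tail scheme of~\cite{HIS}. Grothendieck-type inequalities are used to avoid logarithms in~\cite{SS,LLV}, and our norm is related to the duals of local max norms~\cite{FSS}. The pursuit routine borrows its step size rule from packing algorithms~\cite{GK}, and its trace potential from fast filters in robust statistics~\cite{DHL,DKKLT}. The loop around it is a relaxed greedy iteration~\cite{BCDD}. The parts we believe to be new are Lemmas~\ref{lem:trim} and~\ref{lem:sampling}, Theorem~\ref{thm:pursuit}, and their combination.

\begin{table}[t]
\centering\small
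\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Sample complexity}&\textbf{Total runtime}&\textbf{Online?}\\
\midrule
Nuclear norm~\cite{Hariri,Yan}&$O(\mu dk\log d)$&semidefinite program&No\\
Kelner et al.~\cite{KLLST}, $\mu=\widetilde O(1)$&$\widetilde O(dk^{2+o(1)})$&$\widetilde O(dk^{3+o(1)})$&No\\
Riemannian gradient~\cite{CLY}&$O(\mu dk\log d\,\log(d\kappa))$&$\widetilde O(\mu dk^2)$&No\\
Gauss--Newton~\cite{CLY}&$O(\mu dk\log d\,\log(2\mu k\kappa))$&depends on inner solver&No\\
SGD~\cite{JKN}&$O(\mu dk\kappa^4(k+\log\frac1\epsilon)\log d)$&$\widetilde O(\mu dk^4\kappa^4)$&Yes\\
Scaled SGD~\cite{ZCZ}$^*$&$O(\mu dk\log d\,\log\frac1\epsilon)$&$\widetilde O(\mu dk^3)$&Yes\\
\midrule
\textbf{Theorem~\ref{thm:main}}&$O(\mu dk(\log d+\log\frac1\epsilon))$&$\widetilde O(\mu dk^2)$&Yes\\
\textbf{Corollary~\ref{cor:offline}}&$O(\mu dk\log(d\kappa))$&$\widetilde O(\mu dk^2)$&No\\
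\bottomrule
\end{tabular}
\caption{Cost of relative Frobenius error $\epsilon$ with failure probability $1/\mathrm{poly}(d)$, without noise. For constant failure probability, the term $\log d$ in Theorem~\ref{thm:main} disappears. Here $\widetilde O$ suppresses powers of $\log(d\kappa/\epsilon)$. $^*$For positive semidefinite matrices, not counting the warm start.}
\label{tab:comp}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:results} states the algorithms and theorems. Section~\ref{sec:sketch} explains the argument through its main lemmas, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\fnorm{\cdot}$ for the Frobenius norm, and $\ip{A}{B}=\tr(A\trans B)$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order. If $U$ has orthonormal columns, then $\proj_U=UU\trans$ and $\proj_U^\perp=I-UU\trans$. The compact singular value decomposition (SVD) of the zero matrix has empty factors. The letters $c$ and $C$ denote positive absolute constants whose values may change.

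Running times count operations on real numbers. A standard Gaussian costs one operation and, as in~\cite{JKN}, the SVD of an $r\times r$ matrix costs $O(r^3)$. Low rank matrices are stored in factored form.

\subsection{Problem statement and assumptions}
Let $M,N\in\R^{d_1\times d_2}$ be fixed unknown matrices, and let $d=\max\{d_1,d_2\}\ge2$. At each time $t=1,2,\dots$ we receive an independent uniform position $(i,j)$ and the value $(M+N)_{ij}$. We must maintain an estimate $M_t$ of $M$ based on the first $t$ observations. The setting of~\cite{JKN} is $N=0$.

\begin{definition}
A subspace is \emph{$\nu$-flat} if all diagonal entries of its orthogonal projector are at most $\nu$. Equivalently, $x_i^2\le\nu\norm{x}^2$ for every $x$ in the subspace and every $i$. We write $\cM(k,\nu)$ for the set of $d_1\times d_2$ matrices of rank at most $k$ whose row and column spaces are $\nu$-flat.
\end{definition}

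Subspaces of a $\nu$-flat space are $\nu$-flat, and $\cM(k,\nu)$ is closed under scalar multiplication.

\begin{assumption}\label{ass}
For known $1\le k\le\min\{d_1,d_2\}$ and $\mu\ge1$, we have $M\in\cM(k,\nu)$, where $\nu=\mu k/\min\{d_1,d_2\}$.
\end{assumption}

This assumption is in force throughout. It holds for every rank $k$ matrix that is $\mu$-incoherent in the sense of~\cite{CR,JKN}. Note that $\nu d_1d_2=\mu dk$. When $M$ has rank exactly $k$, we put $\kappa=\sigma_1(M)/\sigma_k(M)$. For a list $\Omega$ of $m$ positions, with repetitions allowed, let
\[
\cR_\Omega(F)=\frac{d_1d_2}{m}\sum_{(i,j)\in\Omega}F_{ij}\,e_ie_j\trans .
\]

\section{Main Results}\label{sec:results}
We begin with the simpler case in which a good initial estimate is given, and then remove this requirement. Both cases use the parameters
\begin{equation}\label{eq:params}
\gamma=10^{-11},\qquad m=\lceil \mu dk/\gamma^4\rceil,\qquad \eta=\frac{\gamma}{64\nu}.
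\end{equation}

\subsection{Warm Start Case}
Algorithm~\ref{alg:online} divides the stream into epochs of $2m$ observations. Epoch $n$ has an incoherent \emph{anchor} $A_n$, and SGD runs in the tangent space at that anchor. Each step changes one row of $P$ and one row of $Q$. The next anchor is computed from the first half of the epoch, and this computation is spread evenly over the second half. For $t=2mn+s$ with $0\le s<2m$, the estimate $M_t$ is the value of $A_n+PV\trans+UQ\trans$ after $s$ steps of epoch $n$. It has rank at most $2k$, and any of its entries can be read in time $O(k)$.

\begin{algorithm}[!ht]
\caption{Online matrix completion}\label{alg:online}
\begin{algorithmic}
\REQUIRE anchor $A_0$ with its SVD, subroutine $\Refresh$
\FOR{$n=0,1,2,\dots$}
\STATE let $U\Sigma V\trans$ be the compact SVD of $A_n$; \ $P\gets0$, \ $Q\gets0$
\FOR{$s=1,\dots,2m$}
\STATE observe position $(i,j)$; \ $\xi\gets(M+N)_{ij}-(A_n+PV\trans+UQ\trans)_{ij}$
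\STATE $P\gets P+\eta\xi\,e_ie_j\trans V$, \quad $Q\gets Q+\eta\xi\,e_je_i\trans U$
\STATE if $s=m$, freeze a copy $W$ of $A_n+PV\trans+UQ\trans$
\STATE if $s>m$, do the next share of the work of computing $A_{n+1}=\Refresh(W)$ and its SVD
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Close to $M$, the only task of $\Refresh$ is to restore low rank and incoherence. Algorithm~\ref{alg:trim} does this.

\begin{algorithm}[!ht]
\caption{$\Trim(W)$}\label{alg:trim}
\begin{algorithmic}
\STATE $A\gets$ a best approximation of $W$ of rank at most $k$
\FOR{two passes}
\STATE $U\Sigma V\trans\gets$ compact SVD of $A$
\STATE form $U'$ from $U$: in each row keep the longest initial segment of norm at most $2\sqrt\nu$, and set the other entries to zero
\STATE $\Pi\gets$ projector onto the eigenvectors of $(U-U')\trans(U-U')$ with eigenvalue at most $1/4$
\STATE $A\gets(U'\Pi\Sigma V\trans)\trans$
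\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:warm}
There are absolute constants $c,C>0$ for which the following holds. Let $N=0$, let $M$ have rank $k$, and let $\delta\in(0,1)$. Suppose that $\fnorm{W_0-M}^2\le c\delta\,\sigma_k(M)^2$. Run Algorithm~\ref{alg:online} with $A_0=\Trim(W_0)$ and $\Refresh=\Trim$. Then, with probability at least $1-\delta$,
\[
\fnorm{M_t-M}^2\le\frac C\delta\exp\Big(-\frac{ct}{\mu dk}\Big)\fnorm{W_0-M}^2\qquad\text{for all }t\ge0 .
\]
Each observation takes time $O(k)$, and the memory used is $O(dk)$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item The matrix $W_0$ need not be incoherent, and the step size does not involve the singular values of $M$.
\item The failure probability does not grow with the length of the stream.
\end{itemize}

\subsection{General Case}
Far from $M$, the anchor may miss some singular directions altogether. To find them, we store the first $m$ observations of each epoch and use Algorithm~\ref{alg:refresh} as $\Refresh$. Its subroutine, Algorithm~\ref{alg:pursuit}, has the parameters
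\begin{equation}\label{eq:params2}
\theta=100\nu/\gamma^2,\qquad K=2k/\gamma,\qquad q=\lceil C_1\log(dK)\rceil,
\end{equation}
where $C_1$ is the absolute constant from Lemma~\ref{lem:good}.

\begin{algorithm}[!ht]
\caption{$\Refresh(W)$ in epoch $n$}\label{alg:refresh}
\begin{algorithmic}
\STATE $\Omega\gets$ the first $m$ positions of the epoch
\STATE $G\gets A_n-W+\cR_\Omega(M+N-A_n)$, \quad $B_0\gets0$
\FOR{$s=1,\dots,2/\gamma^2$}
\STATE $B_s\gets(1-\gamma)B_{s-1}+\Pursuit\big(G-(1-\gamma)B_{s-1}\big)$
\ENDFOR
\RETURN $\Trim(W+B_{2/\gamma^2})$
\end{algorithmic}
\end{algorithm}

$\Pursuit$ repeatedly extracts an approximate top singular pair, subject to a budget on every row and column. An \emph{index} $l$ is a row or a column, so there are $d_1+d_2$ indices. Each has a \emph{load} $\ell_l$, and it is \emph{active} as long as $\ell_l<\theta$.

\begin{algorithm}[!ht]
\caption{$\Pursuit(G)$}\label{alg:pursuit}
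\begin{algorithmic}
\STATE $B\gets0$; \ $\ell_l\gets0$ for every index $l$
\FOR{$K$ phases}
\STATE $\Delta\gets0$, \ $w\gets0$
\WHILE{$w<1$ and this phase has had fewer than $q^2$ rounds}
\STATE $R\gets G-B$ with all inactive rows and columns set to zero
\STATE draw $g\sim\mathcal N(0,I_{d_2})$; \ $v\gets(R\trans R)^qg$; \ $u\gets Rv$
\STATE scale $u$ and $v$ to unit length (a zero vector stays zero); \ $z\gets(u,v)\in\R^{d_1+d_2}$
\STATE $h\gets\min\{x\ge\theta:\ \sum_{l:\,z_l^2>x}z_l^2\le1/32\}$; \ $a\gets\theta/h$
\STATE $(\bar u,\bar v)\gets z$ with every coordinate satisfying $z_l^2>h$ set to zero; \ $\lambda\gets\bar u\trans R\bar v$
\STATE $\Delta\gets\Delta+a\lambda\bar u\bar v\trans$; \ $w\gets w+a$; \ $\ell_l\gets\ell_l+az_l^2$ for every $l$
\ENDWHILE
\STATE $B\gets B+\Delta/2$
\ENDFOR
\RETURN $B$
\end{algorithmic}
\end{algorithm}

The matrices $G$ and $R$ are sparse plus low rank, and they are only ever multiplied by vectors. We can now state our main theorem.

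\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Let $M$ satisfy Assumption~\ref{ass} and let $N$ be arbitrary. Run Algorithm~\ref{alg:online} with $A_0=0$, using Algorithm~\ref{alg:refresh} as $\Refresh$. Then for every $t\ge0$,
\begin{equation}\label{eq:main}
\E\fnorm{M_t-M}^2\le C\exp\Big(-\frac{ct}{\mu dk}\Big)\fnorm{M}^2+C\fnorm{N}^2 .
\end{equation}
If $N=0$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\fnorm{M_t-M}^2\le\frac C\delta\exp\Big(-\frac{ct}{\mu dk}\Big)\fnorm{M}^2\qquad\text{for all }t\ge0 .
\end{equation}
Each observation takes time $O(k\log^5d)$, and the memory used is $O(dk(\mu+\log^2d))$.
\end{theorem}

\textbf{Remarks}:
\begin{itemize}
\item For $N=0$, relative error $\epsilon$ is reached with probability $1-\delta$ after $O(\mu dk\log\frac2{\epsilon\delta})$ observations. The algorithm is not told $\epsilon$, $\delta$, $\kappa$, $\norm M$ or $\fnorm N$.
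\item Let $N=0$ and let $M$ have rank $k$. Since $\fnorm M^2\le k\kappa^2\sigma_k(M)^2$, Theorem~\ref{thm:main} supplies a warm start of error $\sigma_k(M)/\mathrm{poly}(d)$ from $O(\mu dk\log(d\kappa))$ observations. Theorem~\ref{thm:warm} then gives, with overall probability $1-d^{-10}$,
\[
\fnorm{M_t-M}^2\le\Big(1-\frac{c}{\mu dk}\Big)^t\Big(\frac{\sigma_k(M)}{10}\Big)^2\qquad\text{for all }t\ge0,
\]
at $O(k)$ time per step. The main theorem of~\cite{JKN} has the same form. It uses $O(\mu dk^2\kappa^2\log d)$ initial observations, has rate $c/(\mu dk\kappa^4\log d)$, takes $O(k^3)$ time per step, and covers $t\le T$ with probability $1-T/d^{10}$.
\item With noise, the usual median trick turns~\eqref{eq:main} into a high probability bound. Make $O(\log\frac2\delta)$ runs on disjoint parts of the stream, and return the estimate with the least median distance to the estimates. If more than half of the runs have error at most $r$, the returned one has error at most $3r$.
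\end{itemize}

The block example of Cand\`es and Tao~\cite{CT} shows that the rate is optimal.

\begin{proposition}\label{prop:lower}
Let $d_1=d_2=d$ and $N=0$, and let $d/(\mu k)$ be an integer. For every $t$ and every estimator $\widehat M$ based on $t$ observations, there is a $\mu$-incoherent matrix $M$ of rank $k$ with $\kappa=1$ such that
\[
\E\fnorm{\widehat M-M}^2\ge\exp\Big(-\frac{2t}{\mu dk}\Big)\fnorm{M}^2 .
\]
\end{proposition}

This lower bound concerns mean squared error. If a fixed failure probability is accepted, an offline method can reuse its sample and reach any accuracy. Our algorithm shortens the initialization of such methods.

\begin{corollary}\label{cor:offline}
Let $d_1=d_2=d$ and $N=0$, and let $M$ have rank $k$ and condition number at most a known $\kappa$. There is an algorithm that uses an expected number $O(\mu dk\log(d\kappa))$ of random entries and, with probability at least $1-d^{-10}$, converges to $M$. It reaches relative error $\epsilon$ in time $\mu dk^2\,\mathrm{polylog}(d\kappa/\epsilon)$.
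\end{corollary}

\section{Proof Sketch}\label{sec:sketch}
The analysis of~\cite{JKN} keeps every row of the iterate under control with high probability, and this costs a factor $\log d$. One of our epochs may contain no observation at all from some rows, so we cannot do the same. We track only the mean squared error, and we enforce incoherence deterministically.

\begin{lemma}\label{lem:trim}
For every $W$, the matrix $A=\Trim(W)$ lies in $\cM(k,16\nu)$ and satisfies $\fnorm{A-M}\le98\fnorm{W-M}$.
\end{lemma}

It therefore suffices to reduce the error by a large constant factor within an epoch. Fix an epoch and condition on its anchor $A=U\Sigma V\trans\in\cM(k,16\nu)$. Let $D_s$ be $M+N$ minus the estimate after $s$ steps of the epoch, and put
\begin{equation}\label{eq:split}
F=M+N-A,\qquad H=\proj_U^\perp F\proj_V^\perp,\qquad S_s=D_s-H .
\end{equation}
The matrix $S_s$ lies in the tangent space $\{PV\trans+UQ\trans\}$, and $H$ is orthogonal to that space. SGD shrinks the tangent part.

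\begin{lemma}\label{lem:sgd}
We have $\E\fnorm{S_m}^2\le\gamma\fnorm F^2$, and $\E\fnorm{D_s}^2\le2\fnorm F^2$ for $0\le s\le2m$. Moreover, for every $x>0$,
\[
\Pr\Big(\max_{0\le s\le2m}\fnorm{D_s}^2>x\Big)\le\frac{\fnorm F^2}{\gamma^2x}.
\]
\end{lemma}

After a warm start $H$ is of second order, and these two lemmas give Theorem~\ref{thm:warm}. In general $H$ can be large. Although $M-A$ may be concentrated on a single row, its normal part is always close to an incoherent matrix.

\begin{lemma}\label{lem:normal}
There is $L\in\cM(k,25\nu/\gamma)$ such that $\fnorm L\le\fnorm{M-A}$ and $\fnorm{\proj_U^\perp M\proj_V^\perp-L}^2\le2\gamma\fnorm{M-A}^2$.
\end{lemma}

We have to learn $L$ from $m=O(\mu dk)$ entries. At this sample size, the spectral norm of the sampling error can exceed the singular values of $L$. We use a weaker measure of error. Let $\psi(Z)$ be the supremum of $\fnorm{J\trans Z}$ over all matrices $J$, with any number of columns, whose rows have norm at most $1$. Define
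\[
\dnorm Z=\inf\{\psi(Z_1)+\psi(Z_2\trans):\ Z_1+Z_2=Z\}.
\]

\begin{lemma}\label{lem:sampling}
For every matrix $F$ and a list $\Omega$ of $m$ independent uniform positions,
\[
\E\dnorm{\cR_\Omega(F)-F}^2\le630\,\frac{d_1d_2}{m}\fnorm F^2 .
\]
\end{lemma}

No rank or incoherence assumption is made on $F$, which is why arbitrary noise is allowed. The proof assigns each entry to the heavier of its row and its column. The main technical step shows that $\Pursuit$ is affected by an error $Z$ only through $\dnorm Z$.

\begin{theorem}\label{thm:pursuit}
Fix matrices $E$ and $Z$, and fix $L\in\cM(k,25\nu/\gamma)$. Then $B=\Pursuit(E+Z)$ satisfies
\[
\E\fnorm{E-B}^2\le\fnorm{E-L}^2+1535\fnorm L^2+\frac\gamma2\fnorm E^2+3\theta\dnorm Z^2 .
\]
\end{theorem}

The budgets play two roles. They keep $B$ spread out, so that it cannot correlate with $Z$. They also pay for the indices that become inactive. An index that is lost while the residual has norm $\rho$ has contributed order $\theta\rho^2$ to the progress of the algorithm. It hides at most $(25\nu/\gamma)\rho^2$ of the energy of $L$ at scales below $\rho$, which is much less. Singular vectors that are concentrated on few coordinates receive a small weight $a$, and their heavy coordinates become inactive at once. A trace potential shows that this cannot go on for many rounds.

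The term $1535\fnorm L^2$ is harmless, because Algorithm~\ref{alg:refresh} lets us apply the theorem to $\gamma L$. The result is a contraction over one epoch.

\begin{theorem}\label{thm:epoch}
When Algorithm~\ref{alg:refresh} is used and $A_n\in\cM(k,16\nu)$, we have, conditionally on everything before epoch $n$,
\[
\E\fnorm{A_{n+1}-M}^2\le\tfrac14\fnorm{A_n-M}^2+C\fnorm N^2 .
\]
\end{theorem}

This holds however large the current error is. An unlucky epoch therefore needs no separate treatment, and Theorem~\ref{thm:main} follows by iteration.

\section{Conclusion}\label{sec:conclusion}
The best possible mean squared error in online matrix completion decays like $\exp(-\Theta(t/(\mu dk)))$, and this rate can be achieved from a cold start with update time nearly linear in $k$. We do not know whether plain or preconditioned SGD achieves it without a buffer of observations. We also leave open whether $\kappa$ can be removed from Corollary~\ref{cor:offline}, and whether the constants can be made practical.

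\begin{thebibliography}{99}\small
\bibitem{BCDD} A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 2008.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{DOR} C. De Sa, K. Olukotun and C. R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. \emph{ICML}, 2015.
\bibitem{DKKLT} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. \emph{STOC}, 2022.
\bibitem{DHL} Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
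\bibitem{FSS} R. Foygel, N. Srebro and R. Salakhutdinov. Matrix reconstruction with the local max norm. \emph{NIPS}, 2012.
\bibitem{GLZ} D. Gamarnik, Q. Li and H. Zhang. Matrix completion from $O(n)$ samples in linear time. \emph{COLT}, 2017.
\bibitem{GK} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.}, 2007.
\bibitem{HW} M. Hardt and M. Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{HIS} C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{JN} P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015.
\bibitem{JKN} C. Jin, S. Kakade and P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. \emph{NIPS}, 2016. arXiv:1605.08370.
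\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023. arXiv:2308.03661.
\bibitem{KMO} R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 2012.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{TMC} T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \emph{JMLR}, 2021.
\bibitem{WCCL} K. Wei, J.-F. Cai, T. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. arXiv:1603.06610, 2016.
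\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{ZCZ} G. Zhang, H.-M. Chiu and R. Y. Zhang. Accelerating SGD for highly ill-conditioned huge-scale online matrix completion. \emph{NeurIPS}, 2022. arXiv:2208.11246.
\end{thebibliography}

\newpage
\appendix

\section{Proof of the Trimming Lemma}
Throughout the appendices, $X$ is an orthonormal basis of the column space of $M$.

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Consider one pass, with input $A=U\Sigma V\trans$. Let $D=U-U'$ and $A'=U'\Pi\Sigma V\trans$. The row space of $A'$ is contained in that of $A$. We show that the column space of $A'$ is $16\nu$-flat and that $\fnorm{A'-M}\le7\fnorm{A-M}$.

\paragraph{Flatness:} For $x$ in the range of $\Pi$ we have $\norm{Dx}\le\norm x/2$, and so $\norm{U'x}\ge\norm x/2$. The rows of $U'$ have norm at most $2\sqrt\nu$. Hence $|(U'x)_i|\le2\sqrt\nu\norm x\le4\sqrt\nu\norm{U'x}$.

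\paragraph{Error:} The matrix $U^\circ=\proj_XU$ has rows of norm at most $\sqrt\nu$, and
\[
\fnorm{(U-U^\circ)\Sigma}=\fnorm{\proj_X^\perp A}=\fnorm{\proj_X^\perp(A-M)}\le\fnorm{A-M}.
\]
Let $u$ be a row of $U$ that is changed, and let $u^\circ$ be the same row of $U^\circ$. Write $u_{\le j}$ and $u_{\ge j}$ for the restrictions of $u$ to the indicated coordinates, and let $j$ be the first coordinate with $\norm{u_{\le j}}>2\sqrt\nu$. The corresponding row of $D$ is $u_{\ge j}$. Since the diagonal of $\Sigma$ is nonincreasing,
\[
\norm{(u-u^\circ)\Sigma}\ge\Sigma_{jj}\norm{(u-u^\circ)_{\le j}}\ge\Sigma_{jj}\sqrt\nu\ge\norm{u^\circ_{\ge j}\Sigma}.
\]
It follows that $\norm{u_{\ge j}\Sigma}\le\norm{(u-u^\circ)\Sigma}+\norm{u^\circ_{\ge j}\Sigma}\le2\norm{(u-u^\circ)\Sigma}$. Summing squares over the rows gives $\fnorm{D\Sigma}\le2\fnorm{A-M}$.

By the definition of $\Pi$, we have $I-\Pi\preceq4D\trans D$ and $\Pi D\trans D\Pi\preceq D\trans D$. Therefore
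\[
\fnorm{A-A'}=\fnorm{U(I-\Pi)\Sigma+D\Pi\Sigma}\le3\fnorm{D\Sigma}\le6\fnorm{A-M},
\]
and so $\fnorm{A'-M}\le7\fnorm{A-M}$.

\paragraph{Both passes:} The second pass is the same argument applied to the transposes. It makes the row space flat and can only shrink the column space. Finally, the initial rank $k$ approximation is at least as close to $W$ as $M$ is, so it lies within $2\fnorm{W-M}$ of $M$. The total factor is $2\cdot7\cdot7=98$.
\end{proof}

If $W$ is a sum of $r\ge k$ given rank one matrices, then QR factorizations reduce each SVD in Algorithm~\ref{alg:trim} to one of size at most $r\times r$. So $\Trim(W)$ and its SVD take time $O(dr^2)$ and memory $O(dr)$.

\section{Proof of the Warm Start Case}

\subsection{SGD in the Tangent Space}
\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $\cH(Y)=\proj_UY+Y\proj_V$. This operator maps into the tangent space, and $\cH(H)=0$. Every tangent matrix $S$ satisfies
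\[
\ip{S}{\cH(S)}=\fnorm{\proj_US}^2+\fnorm{S\proj_V}^2\ge\fnorm S^2 .
\]
Since the anchor is in $\cM(k,16\nu)$, we also have $\fnorm{\cH(e_ie_j\trans)}\le8\sqrt\nu$. One step of the algorithm is
\[
S_{s+1}=S_s-\eta\,(D_s)_{ij}\,\cH(e_ie_j\trans).
\]
Put $\beta=\eta/(d_1d_2)=\gamma/(64\mu dk)$. Averaging over $(i,j)$ and using $64\nu\eta=\gamma$, we get
\begin{align}
\E\big[\fnorm{S_{s+1}}^2\,\big|\,S_0,\dots,S_s\big]
&\le\fnorm{S_s}^2-2\beta\ip{S_s}{\cH(S_s)}+\gamma\beta\big(\fnorm{S_s}^2+\fnorm H^2\big)\nonumber\\
&\le(1-\beta)\fnorm{S_s}^2+\gamma\beta\fnorm H^2 .\label{eq:step}
\end{align}
Hence $\E\fnorm{S_s}^2\le(1-\beta)^s\fnorm{S_0}^2+\gamma\fnorm H^2$. Now $(1-\beta)^m\le e^{-1/(64\gamma^3)}\le\gamma$. Also $\fnorm{D_s}^2=\fnorm{S_s}^2+\fnorm H^2$ and $D_0=F$. These facts give the first two claims.

By~\eqref{eq:step}, the sequence $\fnorm{D_s}^2+\gamma\beta(2m-s)\fnorm H^2$, for $0\le s\le2m$, is a nonnegative supermartingale. Its initial value is at most $(1+2m\gamma\beta)\fnorm F^2\le\gamma^{-2}\fnorm F^2$. The maximal inequality for nonnegative supermartingales gives the last claim.
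\end{proof}

\subsection{Proof of Theorem~\ref{thm:warm}}\label{sec:warmproof}
Write $\sigma=\sigma_k(M)$ and $f_n=\fnorm{A_n-M}^2$. By Lemma~\ref{lem:trim}, all anchors lie in $\cM(k,16\nu)$, and $f_0\le10^4\fnorm{W_0-M}^2\le\gamma\delta\sigma^2$ when $c\le10^{-4}\gamma$. If $f_0=0$, every estimate equals $M$, so assume $f_0>0$.

\paragraph{Contraction:} Let $M^+$ be the pseudoinverse of $M$. In an epoch with anchor $A$, we have $\proj_U^\perp A=0$ and $A\proj_V^\perp=0$, so
\[
H=\proj_U^\perp MM^+M\proj_V^\perp=\proj_U^\perp(M-A)M^+(M-A)\proj_V^\perp .
\]
Thus $\fnorm H\le f_n/\sigma$ in epoch $n$. If $f_n\le\gamma\sigma^2$, then Lemmas~\ref{lem:trim} and~\ref{lem:sgd} bound the conditional mean of $f_{n+1}$ by
\[
10^4\big(\gamma f_n+f_n^2/\sigma^2\big)\le f_n/4 .
\]
Let $\mathcal E_n$ be the event that $f_0,\dots,f_n\le\gamma\sigma^2$. By induction, $\E[f_n1_{\mathcal E_{n-1}}]\le4^{-n}f_0$ for $n\ge1$. By Markov's inequality, the probability that some $\mathcal E_n$ fails is at most $\sum_{n\ge1}4^{-n}f_0/(\gamma\sigma^2)\le\delta/2$.

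\paragraph{All times:} By the last part of Lemma~\ref{lem:sgd},
\begin{equation}\label{eq:union}
\Pr\Big(\mathcal E_n\text{ holds and }\max_{t:\,\lfloor t/(2m)\rfloor=n}\fnorm{M_t-M}^2>\frac{2^{2-n}f_0}{\gamma^2\delta}\Big)\le2^{-n-2}\delta .
\end{equation}
These probabilities sum to at most $\delta/2$. Since $n\ge t/(2m)-1$ and $m=O(\mu dk)$, the error bound follows.

\paragraph{Cost:} An SGD step takes time $O(k)$. To freeze $W$ without a pause, maintain two copies of $P$ and $Q$ during the first half of the epoch, and then stop updating one of them. Computing $\Trim(W)$ and its SVD, and preparing zero arrays for the next epoch, takes time $O(dk^2)$ and memory $O(dk)$. This work is spread over $m\ge dk$ observations. \qed

\section{Proof of the General Case}

\subsection{The Normal Component}
\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $H_0=\proj_U^\perp M\proj_V^\perp=\proj_U^\perp(M-A)\proj_V^\perp$. Let $\Pi_1$ project onto the left singular vectors of $\proj_U^\perp X$ with singular value at least $\sqrt\gamma$. Then $\gamma\Pi_1\preceq\proj_U^\perp XX\trans\proj_U^\perp$, and so
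\[
\sqrt\gamma\,\norm{\Pi_1e_i}\le\norm{X\trans\proj_U^\perp e_i}\le\norm{X\trans e_i}+\norm{\proj_Ue_i}\le5\sqrt\nu .
\]
Hence the range of $\Pi_1$ is $25\nu/\gamma$-flat. We have $H_0=(\proj_U^\perp X)(X\trans M\proj_V^\perp)$ and $M\proj_V^\perp=(M-A)\proj_V^\perp$, which gives
\[
\fnorm{(I-\Pi_1)H_0}\le\sqrt\gamma\,\fnorm{M-A}.
\]
Define $\Pi_2$ in the same way from the transposes, and set $L=\Pi_1H_0\Pi_2$. Then $L\in\cM(k,25\nu/\gamma)$ and $\fnorm L\le\fnorm{H_0}\le\fnorm{M-A}$. Finally, $H_0-L$ is the sum of the two orthogonal terms $(I-\Pi_1)H_0$ and $\Pi_1H_0(I-\Pi_2)$, each of squared norm at most $\gamma\fnorm{M-A}^2$.
\end{proof}

\subsection{The Sampling Error}
The function $\dnorm\cdot$ is absolutely homogeneous and subadditive, because $\psi$ is. It enters the analysis through the following inequality.

\begin{lemma}\label{lem:dual}
Let $a_t\ge0$ and $\lambda_t\in\R$, and let $u_t,v_t$ be vectors of norm at most $1$. Suppose that $\sum_ta_tu_{t,i}^2\le\vartheta$ and $\sum_ta_tv_{t,j}^2\le\vartheta$ for all $i$ and $j$. Then
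\[
\Big|\Big\langle Z,\sum_ta_t\lambda_tu_tv_t\trans\Big\rangle\Big|\le\sqrt\vartheta\,\dnorm Z\Big(\sum_ta_t\lambda_t^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $Z=Z_1+Z_2$, and let $J$ have columns $\sqrt{a_t}\,u_t$. The rows of $J$ have norm at most $\sqrt\vartheta$. By Cauchy--Schwarz,
\[
\Big|\sum_ta_t\lambda_tu_t\trans Z_1v_t\Big|\le\Big(\sum_ta_t\lambda_t^2\Big)^{1/2}\fnorm{J\trans Z_1}\le\Big(\sum_ta_t\lambda_t^2\Big)^{1/2}\sqrt\vartheta\,\psi(Z_1).
\]
Treat $Z_2\trans$ in the same way using the $v_t$, and take the infimum over decompositions.
\end{proof}

We use three classical facts. In them, the $\varepsilon_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \emph{Little Grothendieck inequality} (see~\cite{Pisier}). If $T$ is a real positive semidefinite matrix and $w_i$ are vectors of norm at most $1$, then $\sum_{i,i'}T_{ii'}\ip{w_i}{w_{i'}}\le\frac\pi2\max_{s_i=\pm1}s\trans Ts$. Taking $T=ZZ\trans$ gives $\psi(Z)\le\sqrt{\pi/2}\,\sup_{\norm x\le1}\norm{Zx}_1$.
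\item[(F2)] \emph{Symmetrization} (see~\cite[Section 6.1]{LT}). Independent random vectors $\xi_i$ in a space with a seminorm satisfy $\E\norm{\sum_i(\xi_i-\E\xi_i)}^2\le4\,\E\norm{\sum_i\varepsilon_i\xi_i}^2$.
\item[(F3)] \emph{Contraction}~\cite[Theorem 4.12]{LT}. For a bounded set $\mathcal T$ of real vectors, $\E\sup_{y\in\mathcal T}\big(\sum_i\varepsilon_i|y_i|\big)^2\le4\,\E\sup_{y\in\mathcal T}\big(\sum_i\varepsilon_iy_i\big)^2$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
First let $Y$ have independent, bounded, centered entries with variances $\omega_{ij}$. Put $r_i=\sum_j\omega_{ij}$, $c_j=\sum_i\omega_{ij}$ and $\omega=\sum_{ij}\omega_{ij}$. We claim that
\begin{equation}\label{eq:indep}
\E\dnorm Y^2\le50\pi\,\omega .
\end{equation}
Rows and columns of zero variance can be ignored. Let $Y_1$ keep the entries of $Y$ with $r_i\ge c_j$, and let $Y_2=Y-Y_1$. For a fixed $x$ with $\norm x\le1$, Cauchy--Schwarz gives
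\[
\E\norm{Y_1x}_1\le\sum_i\Big(\sum_{j:\,c_j\le r_i}\omega_{ij}x_j^2\Big)^{1/2}
\le\Big(\sum_ir_i\Big)^{1/2}\Big(\sum_jx_j^2\sum_{i:\,r_i\ge c_j}\frac{\omega_{ij}}{r_i}\Big)^{1/2}\le\sqrt\omega .
\]
The last step holds because the innermost sum is at most $\sum_i\omega_{ij}/c_j=1$. The rows of $Y_1$ are independent, so (F2) and (F3) give
\[
\E\sup_{\norm x\le1}\big(\norm{Y_1x}_1-\E\norm{Y_1x}_1\big)^2\le16\,\E\Big\|\sum_i\varepsilon_iY_1\trans e_i\Big\|^2\le16\,\omega .
\]
By (F1) and the triangle inequality in $L^2$, we get $(\E\psi(Y_1)^2)^{1/2}\le5\sqrt{\pi\omega/2}$. The same bound holds for $Y_2\trans$, with rows and columns exchanged. This proves~\eqref{eq:indep}.

Now let $\Omega=((i_s,j_s))_{s\le m}$. By (F2), $\E\dnorm{\cR_\Omega(F)-F}^2\le4\,\E\dnorm Y^2$, where
\[
Y=\frac{d_1d_2}m\sum_{s=1}^m\varepsilon_sF_{i_sj_s}e_{i_s}e_{j_s}\trans .
\]
Given $\Omega$, distinct entries of $Y$ depend on disjoint sets of signs, so~\eqref{eq:indep} applies with $\omega=(d_1d_2/m)^2\sum_sF_{i_sj_s}^2$. The mean of this quantity is $(d_1d_2/m)\fnorm F^2$, and $200\pi<630$.
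\end{proof}

\subsection{Proof of Theorem~\ref{thm:pursuit}}
Let $G=E+Z$ and $\nu'=25\nu/\gamma$. By~\eqref{eq:params2},
\begin{equation}\label{eq:ratios}
k/K=2\nu'/\theta=\gamma/2,\qquad\theta\ge1/d .
\end{equation}
In this subsection, $t$ numbers the rounds of Algorithm~\ref{alg:pursuit} consecutively across all phases. Define
\[
\rho_t=\norm{R_t},\qquad\rho_*=\min_t\rho_t,\qquad\Lambda^2=\sum_ta_t\lambda_t^2,\qquad\Gamma^2=\sum_ta_t\rho_t^2 .
\]
Note that $|\lambda_t|\le\rho_t$. Also $\theta\le h_t\le\max\{\theta,1\}$, so $1/d\le a_t\le1$. The vector $z_t$ is supported on the indices that are active at the start of round $t$.

The proof has three parts. We show that the error decreases by order $\Lambda^2$, that $\Lambda$ is comparable to $\Gamma$, and that $\Gamma$ is large whenever $E$ correlates with $L$.

\begin{lemma}\label{lem:energy}
In every run, $\fnorm{E-B}^2\le\fnorm E^2-\Lambda^2/4+2\theta\dnorm Z^2$.
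\end{lemma}
\begin{proof}
Within a phase, $B$ is constant, and the final weight satisfies $w<2$. With sums over the rounds of that phase, we have $\ip{G-B}\Delta=\sum a_t\lambda_t^2$ and $\fnorm\Delta^2\le(\sum a_t|\lambda_t|)^2\le2\sum a_t\lambda_t^2$. Hence
\[
\fnorm{G-B-\Delta/2}^2\le\fnorm{G-B}^2-\tfrac12\sum a_t\lambda_t^2 .
\]
Summing over the phases shows that the output satisfies $\fnorm{G-B}^2\le\fnorm G^2-\Lambda^2/2$.

Let $\bar z_t=(\bar u_t,\bar v_t)$. Each term $a_t\bar z_{t,l}^2$ is at most $a_th_t=\theta$, and it is at most the increase of $\ell_l$ in round $t$. It vanishes once $l$ is inactive. So $\sum_ta_t\bar z_{t,l}^2\le2\theta$ for every $l$. Since $2B=\sum_ta_t\lambda_t\bar u_t\bar v_t\trans$, Lemma~\ref{lem:dual} gives
\[
2\ip ZB\le\sqrt{2\theta}\,\dnorm Z\Lambda\le\Lambda^2/4+2\theta\dnorm Z^2 .
\]
To finish, use the identity $\fnorm{E-B}^2-\fnorm E^2=\fnorm{G-B}^2-\fnorm G^2+2\ip ZB$.
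\end{proof}

\begin{lemma}\label{lem:good}
If $C_1$ is a sufficiently large absolute constant, then with probability at least $1-\gamma/4$,
\begin{equation}\label{eq:good}
\Gamma\le4\Lambda\qquad\text{and}\qquad K\rho_*^2\le\Gamma^2 .
\end{equation}
\end{lemma}
\begin{proof}
All probabilities for a single round are conditional on the earlier rounds.

\paragraph{Accuracy of the power method:} Consider a round with $R\ne0$. Let $g_1$ be the component of $g$ along a top right singular vector of $R$. For every $y>0$,
\[
\Pr\big(g_1^2<e^{-q}\norm g^2\big)\le\Pr(|g_1|\le y)+\Pr\big(\norm g^2\ge y^2e^q\big)\le y+de^{-q}/y^2 .
\]
With $y=(de^{-q})^{1/3}$, this is $2(de^{-q})^{1/3}$. Suppose that $g_1^2\ge e^{-q}\norm g^2$. Since $(3/4)^{4q}\le e^{-q}$, at least half of the squared mass of the unit vector $v$ lies on singular values that are at least $\frac34\norm R$. Thus $u\trans Rv=\norm{Rv}\ge\norm R/2$. The choice of $h$ gives $\norm{u-\bar u}+\norm{v-\bar v}\le\sqrt{2/32}=1/4$, and so $\lambda\ge\norm R/4$. This is trivially true when $R=0$. There are at most $Kq^2$ rounds, so $\Gamma\le4\Lambda$ except with probability $2Kq^2(de^{-q})^{1/3}$.

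\paragraph{Typical Gaussian vectors:} Let $x$ be a centered Gaussian vector with covariance $T\ne0$. Call $x$ \emph{typical} if
\[
\sum_{l:\,T_{ll}>0}x_l^4/T_{ll}\le24\tr T\qquad\text{and}\qquad\norm x^2\ge\tr T/200 .
\]
The sum on the left has mean $3\tr T$, so the first condition fails with probability at most $1/8$. The second fails with probability at most
\[
e^{1/2}\,\E e^{-100\norm x^2/\tr T}=e^{1/2}\det(I+200T/\tr T)^{-1/2}\le(e/201)^{1/2}<1/8 .
\]
Suppose that $x$ is typical and that a set $\mathcal I$ of coordinates has $\sum_{l\in\mathcal I}x_l^2\ge\norm x^2/64$. By Cauchy--Schwarz, $(\tr T/12800)^2\le24\tr T\sum_{l\in\mathcal I}T_{ll}$. That is,
\begin{equation}\label{eq:typical}
\sum_{l\in\mathcal I}T_{ll}\ge c_1\tr T,\qquad c_1=(24\cdot12800^2)^{-1}.
\end{equation}
Before normalization, $v$ and $u$ are Gaussian with covariances $(R\trans R)^{2q}$ and $(RR\trans)^{2q+1}$. Call a round \emph{lucky} if both are typical. Rounds with $R=0$, and rounds skipped because their phase has ended, also count as lucky. Each round is lucky with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, except with probability $Ke^{-(q^2-1)/8}$, at least a quarter of the first $q^2-1$ rounds of every phase are lucky. Assume that this is so.

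\paragraph{A potential function:} If every phase ends with $w\ge1$, then $\sum_ta_t\ge K$, and $K\rho_*^2\le\Gamma^2$ follows. Otherwise, consider a phase that ends with $w<1$. It has $q^2$ rounds. Each of them has $a<1$, hence $h>\theta$ and $R\ne0$. By the minimality of $h$,
\[
\sum_{l:\,z_l^2\ge h}z_l^2>1/32 .
\]
Every index in this sum receives load $az_l^2\ge\theta$ and becomes inactive. So in each round, the newly inactive indices carry at least $1/64$ of the squared mass of $u$ or of $v$.

Within the phase, $R$ changes only by having rows and columns set to zero. This increases no singular value, so neither factor of
\[
\Phi(R)=\tr\big[(R\trans R)^{2q}\big]\cdot\tr\big[(RR\trans)^{2q+1}\big]
\]
can increase. For a positive semidefinite $T$, a coordinate projector $\Pi$ and an integer $p\ge1$, we have $\tr[(\Pi T\Pi)^p]\le\tr(\Pi T^p)$. To see this, sum Jensen's inequality $(x\trans Tx)^p\le x\trans T^px$ over an orthonormal eigenbasis of $\Pi T\Pi$ in the range of $\Pi$. Consequently, zeroing a set $\mathcal I$ of columns lowers the first factor of $\Phi$ by at least $\sum_{l\in\mathcal I}[(R\trans R)^{2q}]_{ll}$. The same holds for rows and the second factor. By~\eqref{eq:typical}, each lucky round of the phase multiplies $\Phi$ by at most $1-c_1$.

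We have $\norm R^{8q+2}\le\Phi(R)\le d^2\norm R^{8q+2}$. So the first and last rounds of the phase satisfy
\[
(\rho_{\mathrm{last}}/\rho_{\mathrm{first}})^{8q+2}\le d^2e^{-c_1(q^2-1)/4}\le(dK)^{-(4q+1)},
\]
provided that $C_1$ is large enough. Therefore $K\rho_*^2\le\rho_{\mathrm{first}}^2/d\le a_{\mathrm{first}}\rho_{\mathrm{first}}^2\le\Gamma^2$.

For large $C_1$, the two exceptional probabilities sum to at most $1/(2K)\le\gamma/4$.
\end{proof}

\begin{lemma}\label{lem:corr}
If~\eqref{eq:good} holds, then every $L\in\cM(k,\nu')$ satisfies
\[
\ip EL\le3\fnorm L^2+32\Lambda^2+\frac\gamma2\fnorm E^2+\theta\dnorm Z^2 .
\]
\end{lemma}
\begin{proof}
Let $L=\sum_r\sigma_rx_ry_r\trans$ be the compact SVD. Then $\sum_rx_{r,i}^2\le\nu'$ and $\sum_ry_{r,j}^2\le\nu'$ for all $i$ and $j$. Let $\hat\sigma_r$ be the integer power of two in $[\sigma_r,2\sigma_r)$, and call $r$ \emph{large} if $\hat\sigma_r\ge\rho_*$. For large $r$, let $t(r)$ be the first round with $\rho_t\le\hat\sigma_r$. Obtain $\tilde x_r$ and $\tilde y_r$ from $x_r$ and $y_r$ by zeroing the indices that are inactive at the start of round $t(r)$. Set
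\[
L_0=\sum_{r\text{ large}}\sigma_rx_ry_r\trans,\qquad\tilde L=\sum_{r\text{ large}}\sigma_r\tilde x_r\tilde y_r\trans .
\]
We bound the three terms in
\begin{equation}\label{eq:three}
\ip EL=\ip G{\tilde L}-\ip Z{\tilde L}+\ip E{L-\tilde L}.
\end{equation}

\paragraph{First term:} Let $B^{(r)}$ be the value of $B$ during round $t(r)$. Then
\[
\tilde x_r\trans G\tilde y_r=\tilde x_r\trans R_{t(r)}\tilde y_r+\tilde x_r\trans B^{(r)}\tilde y_r\le2\sigma_r+\tilde x_r\trans B^{(r)}\tilde y_r .
\]
The matrix $B^{(r)}$ is a sum of terms $\frac12a_t\lambda_t\bar u_t\bar v_t\trans$ with $t<t(r)$, and each such round has $\rho_t>\hat\sigma_r$. Thus
\[
\ip G{\tilde L}\le2\fnorm L^2+\frac12\sum_ta_t\rho_t\sum_{r\text{ large}:\ \hat\sigma_r<\rho_t}\hat\sigma_r\,|\ip{\bar u_t}{\tilde x_r}|\,|\ip{\bar v_t}{\tilde y_r}| .
\]
All $r$ with a common value of $\hat\sigma_r$ have the same $t(r)$. Their vectors $\tilde x_r$ are therefore the images of orthonormal vectors under one projector, and so are their vectors $\tilde y_r$. By Cauchy--Schwarz and Bessel's inequality, the sum of $|\ip{\bar u_t}{\tilde x_r}|\,|\ip{\bar v_t}{\tilde y_r}|$ over these $r$ is at most $1$. The powers of two below $\rho_t$ sum to at most $2\rho_t$. Hence
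\[
\ip G{\tilde L}\le2\fnorm L^2+\Gamma^2 .
\]

\paragraph{Second term:} Lemma~\ref{lem:dual} with unit weights, together with $\nu'\le\theta$, gives
\[
|\ip Z{\tilde L}|\le\sqrt{\nu'}\,\dnorm Z\fnorm L\le\fnorm L^2+\theta\dnorm Z^2 .
\]

\paragraph{Third term:} The terms of $L$ that are not large have $\sigma_r<\rho_*$. So $\fnorm{L-L_0}^2\le k\rho_*^2\le\gamma\Gamma^2/2$ by~\eqref{eq:ratios} and~\eqref{eq:good}.

If index $l$ becomes inactive in round $t_l$, put $b_l=\min_{t\le t_l}\rho_t$. If it never does, put $b_l=0$. For large $r$, index $l$ is inactive at the start of round $t(r)$ exactly when $\hat\sigma_r<b_l$. An index that becomes inactive has $\sum_{t\le t_l}a_tz_{t,l}^2\ge\theta$. Therefore $\theta b_l^2\le\sum_ta_t\rho_t^2z_{t,l}^2$ for every $l$. Since $\norm{z_t}^2\le2$,
\begin{equation}\label{eq:charge}
\sum_lb_l^2\le2\Gamma^2/\theta .
\end{equation}
For a row $i$ and a column $j$,
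\[
(L_0-\tilde L)_{ij}=\sum_{r\text{ large}:\ \hat\sigma_r<\max\{b_i,b_j\}}\sigma_rx_{r,i}y_{r,j}.
\]
Define $L^{\mathrm{row}}$ and $L^{\mathrm{col}}$ by the same formula, with the maximum replaced by $b_i$ and by $b_j$ respectively. Each entry of $L_0-\tilde L$ equals the corresponding entry of one of these two matrices. The $y_r$ are orthonormal, so row $i$ of $L^{\mathrm{row}}$ has squared norm at most $b_i^2\sum_rx_{r,i}^2\le\nu'b_i^2$. Likewise, column $j$ of $L^{\mathrm{col}}$ has squared norm at most $\nu'b_j^2$. By~\eqref{eq:charge} and~\eqref{eq:ratios},
\[
\fnorm{L_0-\tilde L}^2\le\nu'\sum_lb_l^2\le\gamma\Gamma^2/2 .
\]
Altogether $\fnorm{L-\tilde L}\le\sqrt{2\gamma}\,\Gamma$, and so $\ip E{L-\tilde L}\le\frac\gamma2\fnorm E^2+\Gamma^2$.

Insert the three bounds in~\eqref{eq:three} and use $\Gamma^2\le16\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pursuit}]
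Suppose that~\eqref{eq:good} holds. Apply Lemma~\ref{lem:corr} to $256L$ and divide by $128$. This gives
\[
2\ip EL\le1536\fnorm L^2+\frac{\Lambda^2}4+\frac\gamma4\fnorm E^2+\theta\dnorm Z^2 .
\]
Combining this with Lemma~\ref{lem:energy}, we obtain
\[
\fnorm{E-B}^2\le\fnorm{E-L}^2+1535\fnorm L^2+\frac\gamma4\fnorm E^2+3\theta\dnorm Z^2 .
\]
If~\eqref{eq:good} fails, Lemma~\ref{lem:energy} still gives $\fnorm{E-B}^2\le\fnorm E^2+2\theta\dnorm Z^2$. This exceeds the last bound by at most $\fnorm E^2$, and it occurs with probability at most $\gamma/4$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epoch}}
Use the notation of~\eqref{eq:split} with $A=A_n$. Let $f=\fnorm{M-A}^2$, and take $L$ from Lemma~\ref{lem:normal}. The matrix formed in Algorithm~\ref{alg:refresh} is $G=E+Z$, where
\[
E=M+N-W=D_m,\qquad Z=\cR_\Omega(F)-F .
\]

\paragraph{The greedy loop:} Condition on $\Omega$. This fixes both $E$ and $Z$, so their dependence on each other does not matter. Let $\varphi_s$ be the conditional mean of $\fnorm{E-B_s}^2$. The input of the $s$th call to $\Pursuit$ is $E_s+Z$, where
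\[
E_s=E-(1-\gamma)B_{s-1}=(1-\gamma)(E-B_{s-1})+\gamma E .
\]
Subtracting the output of that call from $E_s$ gives $E-B_s$. By convexity,
\begin{align*}
\fnorm{E_s}^2&\le(1-\gamma)\fnorm{E-B_{s-1}}^2+\gamma\fnorm E^2,\\
\fnorm{E_s-\gamma L}^2&\le(1-\gamma)\fnorm{E-B_{s-1}}^2+\gamma\fnorm{E-L}^2 .
\end{align*}
Given the earlier calls, apply Theorem~\ref{thm:pursuit} to $E_s$, $Z$ and $\gamma L$. Since $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$, we get
\[
\varphi_s\le\Big(1-\frac\gamma2\Big)\varphi_{s-1}+\gamma\fnorm{E-L}^2+1535\gamma^2\fnorm L^2+\frac{\gamma^2}2\fnorm E^2+3\theta\dnorm Z^2 .
\]
We have $\varphi_0=\fnorm E^2$ and $(1-\gamma/2)^{2/\gamma^2}\le e^{-1/\gamma}\le\gamma$. Summing the geometric series yields
\begin{equation}\label{eq:boost}
\varphi_{2/\gamma^2}\le2\fnorm{E-L}^2+3070\gamma\fnorm L^2+2\gamma\fnorm E^2+\frac{6\theta}\gamma\dnorm Z^2 .
\end{equation}

\paragraph{Averaging over the sample:} We can write
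\[
E-L=S_m+(\proj_U^\perp M\proj_V^\perp-L)+\proj_U^\perp N\proj_V^\perp .
\]
Lemmas~\ref{lem:sgd} and~\ref{lem:normal} therefore give
\[
\E\fnorm{E-L}^2\le3\gamma\fnorm F^2+6\gamma f+3\fnorm N^2,\qquad\fnorm L^2\le f,\qquad\E\fnorm E^2\le2\fnorm F^2 .
\]
The matrix $F$ is fixed before $\Omega$ is drawn, so Lemma~\ref{lem:sampling} gives
\[
\frac{6\theta}\gamma\,\E\dnorm Z^2\le378000\,\frac{\nu d_1d_2}{\gamma^3m}\fnorm F^2\le378000\,\gamma\fnorm F^2 .
\]
Let $B=B_{2/\gamma^2}$. Using $\fnorm F^2\le2f+2\fnorm N^2$ in~\eqref{eq:boost}, we obtain
\[
\E\fnorm{E-B}^2\le10^6\gamma\big(f+\fnorm N^2\big)+6\fnorm N^2 .
\]
Finally, $W+B-M=N-(E-B)$. By Lemma~\ref{lem:trim} and the choice $\gamma=10^{-11}$,
\[
\E\fnorm{A_{n+1}-M}^2\le2\cdot10^4\big(\fnorm N^2+\E\fnorm{E-B}^2\big)\le\tfrac14f+C\fnorm N^2 .
\]
This proves Theorem~\ref{thm:epoch}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Error:} The anchor $A_0=0$ lies in $\cM(k,16\nu)$, and so do all later anchors by Lemma~\ref{lem:trim}. Let $f_n=\fnorm{A_n-M}^2$. Iterating Theorem~\ref{thm:epoch} gives
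\[
\E f_n\le4^{-n}\fnorm M^2+C\fnorm N^2 .
\]
For $t=2mn+s$ with $0\le s<2m$, we have $M_t-M=N-D_s$. By Lemma~\ref{lem:sgd}, $\E\fnorm{M_t-M}^2\le8\,\E f_n+10\fnorm N^2$. Since $m=O(\mu dk)$, this proves~\eqref{eq:main}.

Now let $N=0$. If $M=0$, every estimate is zero. Otherwise $\E f_n\le4^{-n}f_0$ with $f_0=\fnorm M^2>0$, so~\eqref{eq:union} holds without the event $\mathcal E_n$. Summing over $n$ proves~\eqref{eq:uniform}.

\paragraph{Cost:} We have $K=O(k)$ and $q=O(\log d)$. One call to $\Refresh$ makes $O(1)$ calls to $\Pursuit$, and so it has $O(k\log^2d)$ rounds in all. Each round creates one rank one term. Every matrix $R$ is thus a restriction of a matrix with at most $m$ nonzero entries plus $O(k\log^2d)$ rank one terms. It can be stored in space $O(m+dk\log^2d)$, and it can be applied to a vector in that much time.

A round needs $O(\log d)$ such products and one sort of $d_1+d_2$ numbers. Forming $G$ costs $O(mk)$, and the final $\Trim$ costs $O(dk^2\log^4d)$. The total is
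\[
O\big(mk\log^3d+dk^2\log^5d\big),
\]
whatever the random choices are. Spread over $m\ge dk$ observations, this is $O(k\log^5d)$ for each. The remaining work is as in Appendix~\ref{sec:warmproof}. \qed

\section{Proof of the Lower Bound and the Offline Corollary}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $b=d/(\mu k)$, and choose $k$ disjoint blocks of size $b$ in $\{1,\dots,d\}$. Draw independent uniform signs $\varepsilon_i$. Set $M_{ij}=\varepsilon_i$ if $i$ and $j$ lie in a common block, and $M_{ij}=0$ otherwise. Then $M$ has $k$ nonzero singular values, all equal to $b$. Its row and column spaces are $1/b$-flat, so it is $\mu$-incoherent.

Fix one of the $kb$ nonzero rows, say row $i$. With probability $(1-b/d^2)^t$, none of its $b$ nonzero entries is observed. On this event $\varepsilon_i$ is independent of the data, so the conditional mean squared error in that row is at least $b$. Averaged over the signs, the total error is therefore at least
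\[
kb^2\Big(1-\frac1{\mu dk}\Big)^t\ge\exp\Big(-\frac{2t}{\mu dk}\Big)\fnorm M^2,
\]
where we used $\mu dk\ge2$. Some choice of signs has error at least this average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:offline}]
We use the following local result~\cite[Theorem 4.1 and Section 2.2]{CLY}. Let $\Omega$ contain each position independently with probability $p\ge C_2\mu k\log d/d$, where $C_2$ is a sufficiently large absolute constant. With probability at least $1-d^{-10}/48$, the following holds for every rank $k$ matrix $W_0$ with $\fnorm{W_0-M}\le\sqrt p\,\sigma_k(M)/128$. Riemannian gradient descent on $\Omega$, started at $W_0$, has error at most $(3/8)^s\fnorm{W_0-M}$ after $s$ steps. Each step costs $O(|\Omega|k+dk^2)$.

Take $p=\min\{1,C_2\mu k\log d/d\}$. If $p=1$, the whole matrix is observed. Otherwise, run the algorithm of Theorem~\ref{thm:main} on a separate stream and apply~\eqref{eq:uniform} with $\delta=d^{-10}/2$. We have $p\ge1/d$ and $\fnorm M\le\sqrt k\,\kappa\,\sigma_k(M)$. So after $O(\mu dk\log(d\kappa))$ observations, the anchor is within $\sqrt p\,\sigma_k(M)/128$ of $M$. This distance is less than $\sigma_k(M)$, so the anchor has rank exactly $k$ and can serve as $W_0$. By a Chernoff bound, $|\Omega|=O(\mu dk\log d)$ except with probability $d^{-10}/4$. The stated running time follows.
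\end{proof}

\end{document}
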